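# What the divider is worth: lossless precision for Hyper-Dimensional Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-bit Hyper-Dimensional Computing (HDC) classifier compares a binary query with $K$ class vectors of dimension $d$ by cosine similarity. For normally distributed class vectors, Datta and Rabaey bounded the similarity error at a small word width, and removed the division by class norms from the data path. This work asks how wide the words must be if no prediction may change, and whether the divider is still redundant then. Both questions are answered up to an additive absolute constant, for every fixed $K$ as $d\to\infty$. Without the divider, $M_*=d-\log_2(Kd)+\frac12\log_2(\ln K\ln d)$ bits per element are necessary and sufficient. With cosine similarity the answer is $(1-1/K)M_*$, and no other per-class divisors do better. For two classes, the divider halves the word width.**

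***Index Terms*—hyper-dimensional computing, cosine similarity, integer weights, discrepancy, probability**

## I. Introduction

An HDC associative memory stores class vectors $X_1,\dots,X_K\in\mathbb R^d$. Given a query $u\in\{\pm1\}^d$, it predicts the class with the largest cosine similarity $\mathrm d_{\cos}(u,X_c)$. Datta and Rabaey [1] shorten the stored words by saturating each element and dividing it by a multiple of the vector's standard deviation. This nearly equalizes the class norms, so their final design compares plain inner products and has no divider. Their model is adopted here.

**Normality Assumption.** The vectors $X_c\sim\mathcal N(0,\sigma_c^2I_d)$ are independent. ■

Independence between classes is an addition, since the theorems of [1] concern one vector at a time. The experiments in [1] find the transformation almost lossless. The subject here is the exact version of that property.

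**Losslessness.** Integer vectors $Y_1,\dots,Y_K$ are lossless for a search rule if, on every query, that rule predicts the same class as cosine search on $X_1,\dots,X_K$. ■

For two classes and no divider, this asks for integer weights of a threshold function. The worst case takes about $\frac12d\log_2d$ bits per weight [2], [3], and approximate representation takes far fewer [4]. Counts of threshold functions ([5], and recently [6]) imply that a uniformly chosen one needs at least $d-\log_2d-O(1)$ bits. Those counts give no upper bound. They also do not apply to normal weights, which choose a function non-uniformly. For normal weights, rounding and a union bound give $d+O(\log d)$ bits.

Other ways of changing the search rule have been studied. Modular arithmetic reduces weights when an extra layer of gates is allowed [7], and [8] examines the precision of nearest-neighbor representations. To my knowledge, neither the optimal width for normal class vectors nor a saving due to cosine normalization has been established before.

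## II. Analysis

Define

$$M_*=d-\log_2(Kd)+\tfrac12\log_2(\ln K\cdot\ln d).$$

Table I states the main result, which is Corollary 1 in the Appendix.

| Search rule | Bits per element for losslessness |
|---|---|
| Inner product | $M_*$ |
| Cosine similarity | $(1-1/K)M_*$ |
| Inner product with arbitrary positive per-class divisors | $(1-1/K)M_*$ |

TABLE I. **Optimal word widths.** Each entry is correct up to an additive constant independent of $K$ and $d$, with probability tending to 1 as $d\to\infty$.

The width is decided by queries on which two classes nearly tie for first place. Scale the scores to unit variance. A given class then takes part in about $2^d\beta\sqrt{\ln K}/K$ near-ties of width $\beta$, and it has $d$ elements with which to protect them. Equating these numbers gives the right quantization step. It also explains why, without the divider, doubling the number of classes *saves* about one bit per element.

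Two transformations attain this step.

**Centering.** Move each class vector slightly, so that all of its closest near-ties widen together. ■

**Balanced Rounding.** Round the elements jointly, so that their errors nearly cancel on every near-tie. ■

Centering is possible because near-ties are almost orthogonal once $K$ directions are projected out (Lemmas 4 and 5). Theorem 1 then gives the first row of Table I.

The divider permits a third transformation. Adding one vector to all classes leaves inner-product search unchanged, and rescaling a single class leaves cosine search unchanged. Both freedoms are available together when the shifted vectors have equal norms.

**Folding.** Choose distinct primes $q_1,\dots,q_K$ of about $M_*/K$ bits each.

1) Add one integer vector to all classes, so that every element of class $c$ becomes divisible by $q_c$.
2) Among the vectors that do this, use one that makes the $K$ norms almost exactly equal.
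3) Divide class $c$ by $q_c$. ■

Step 1 is the Chinese remainder theorem. Step 2 is a $K$-dimensional subset-sum problem at exponentially small tolerance, yet it costs only a constant number of bits per element (Theorem 2). The primes need not be stored, because division by the norms restores the relative scales.

The lower bounds rest on two facts. No single decision rule is likely (Theorem 3), and saturation cannot remove the $\frac12\log_2\ln d$ bits spent on the largest elements (Lemma 7).

## III. Conclusions

Under the Normality Assumption, exact predictions require a word width linear in $d$. At that precision the divider removes a fraction $1/K$ of every word. It does not reduce total storage to leading order, since a divider-free memory can subtract one class from the others and keep only $K-1$ vectors.

These results concern the real-valued model, so they do not conflict with the accuracy measured in [1]. The constants are not optimized, and the transformations are not claimed to be efficient. The case of $K$ growing with $d$ remains open.

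## Appendix

Throughout, $K\ge2$ is fixed, $d\to\infty$, and "whp" means with probability tending to 1. The letter $C$ denotes absolute constants that may change between uses. Constants in $O,\Omega,o$ may depend on $K$.

Write $\bar u=u/\sqrt d$. For a $K\times d$ matrix $x$ with rows $x_c$, let $f_x(u)=\arg\max_c x_c\cdot u$, with ties going to the smaller index. Let $X$ have independent $\mathcal N(0,1)$ entries, and put $Z_u=X\bar u\sim\mathcal N(0,I_K)$. The untransformed cosine search is $f_{\hat X}$, where $\hat X_c=\sqrt d\,X_c/\|X_c\|$.

With $\varphi$ the standard normal density and $z\sim\mathcal N(0,I_K)$, set

$$\alpha=\mathbb E\,\varphi\big(\max_{b<K}z_b\big)=\frac1K\,\mathbb E\max_{b\le K}z_b,\qquad \delta=\frac{d}{\alpha2^d},\qquad W_*=\frac{\sqrt{\ln d}}{\delta}.$$

The identity follows by integration by parts. Thus $\alpha$ is within absolute factors of $\sqrt{\ln K}/K$, and $|\log_2W_*-M_*|\le C$.

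**Lemma 1 (Norms).** A property that $f_X$ has whp is also a property of $f_{\hat X}$ whp.

*Proof.* The rule $f_x$ depends only on differences of rows. For a rotation-invariant random matrix, the law of these differences given the pairwise row distances is always the same. It therefore suffices to compare the laws of the distances.

The variables $r_{bc}=\sqrt d\,\mathrm d_{\cos}(X_b,X_c)$, $b<c$, are independent of the norms. Their density is proportional to the power $(d-K-1)/2$ of the determinant of the cosine matrix [9, Ch. 5]. They are tight, so they converge in total variation to independent standard normals.

The statistic $(2d-\|x_b-x_c\|^2)/(2\sqrt d)$ equals $r_{bc}$ when $x=\hat X$. When $x=X$, given norms within $\epsilon$ of $\sqrt d$, it is an affine function of $r_{bc}$ with slope $1+o(1)$ and intercept $O(\epsilon)$. Under this condition on the norms, the two laws are within $O(\epsilon)+o(1)$ in total variation. The condition has probability bounded away from 0, so it preserves whp statements. Now let $\epsilon\downarrow0$. ■

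It remains to study $f_X$. Fix a class $c$, a nonempty set $B$ of other classes, and a width $\beta$. Put $\gamma(z)=z_c-\max_{b\in B}z_b$. Let $H(z)$ be the indicator that $|\gamma(z)|\le\beta$ and the largest coordinate of $z$ has its index in $B\cup\{c\}$. Define

$$F=H\cdot(\gamma/\beta-\operatorname{sign}\gamma),\qquad m=2^d\alpha\beta\,|B|/(K-1).$$

**Lemma 2 (Near-ties).** Suppose $\Omega(d)\le m\le d^4$. Let $u$ range over a half-cube obtained by fixing the first coordinate. With probability $1-O(d^{-0.1})$:

(a) $0.9m\le\sum_uH(Z_u)\le1.1m$;

(b) $\|\sum_uF(Z_u)\bar u\|^2\le2m$;

(c) at most $7(d^2/m+d^{0.8})$ eigenvalues of $m^{-1}\sum_uH(Z_u)uu^T$ are below $1/2$.

*Proof.* We use factorial moments, as in random number partitioning [10]. Take $k\le4$ distinct queries $u_i$. Let $G$ be the Gram matrix of the $\bar u_i$, and $r$ its largest off-diagonal magnitude. Linearly independent queries have $\det G\ge d^{-k}$. For these, conditioning on the rows other than $c$ gives

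$$\Pr\big[|\gamma(Z_{u_i})|\le\beta\text{ for all }i\big]\le(\beta\sqrt d)^k.\tag{1}$$

Any three distinct queries in the half-cube are independent. A relation among four thus has four nonzero coefficients, and by Sperner's theorem at most six sign patterns satisfy it. So there are $O(6^d)$ dependent quadruples, and (1) applies to them with $k=3$. By Hoeffding's inequality, a fraction $e^{-\Omega(d)}$ of all tuples have $r>1/8$. Since $\beta=d^{O(1)}2^{-d}$, tuples with $r>1/8$ contribute $e^{-\Omega(d)}$ to every expectation below.

For $r\le1/8$ and $\phi_i:[-1,1]\to[-1,1]$, we claim

$$\mathbb E\prod_iH(Z_{u_i})\,\phi_i\Big(\frac{\gamma(Z_{u_i})}\beta\Big)=\Big(\frac m{2^d}\Big)^k\Big[(1+O(r))\prod_i\int_{-1}^1\phi_i+O(\beta)\Big].\tag{2}$$

Let $\theta_i$ be the largest score of $u_i$ in $B$, and $\theta_i'$ the largest outside $B\cup\{c\}$, or $-\infty$ if there is none. Condition on the rows other than $c$ and substitute $(Z_{u_i})_c=\theta_i+\beta t_i$. Outside an event of probability $O(\beta)$, the condition on the largest coordinate becomes $\theta_i>\theta_i'$. The $\mathcal N(0,G)$ density $p_G$ is bounded and Lipschitz. Hence the left side of (2) is $\beta^k[\Psi(G)\prod_i\int\phi_i+O(\beta)]$, where

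$$\Psi(G)=\mathbb E\Big[p_G(\theta_1,\dots,\theta_k)\prod_i\mathbf 1_{\theta_i>\theta_i'}\Big].$$

The map $G\mapsto p_G$ is Lipschitz in both the supremum and $L^1$ norms, and $\Psi(I)=(\alpha|B|/(K-1))^k$. This proves (2).

By (2), $N=\sum_uH(Z_u)$ has mean $m+o(1)$ and variance $O(m^2d^{-1/2})$. This gives (a).

The square in (b) is at most $N+S_1$, where $S_1=\sum_{u\ne u'}F(Z_u)F(Z_{u'})\,\bar u\cdot\bar u'$. Each term of $S_1^2$ with three or four distinct queries contains an unsquared $F$, and $\int_{-1}^1(t-\operatorname{sign}t)\,dt=0$. So $\mathbb ES_1^2=O(m^2/d)$, which gives (b).

Finally, $\|\sum_uH(Z_u)(uu^T-I)\|_F^2\le Nd^2+S_2$, where

$$S_2=\sum_{u\ne u'}H(Z_u)H(Z_{u'})\big((u\cdot u')^2-d\big).$$

The last factor has mean zero for independent uniform queries. Thus four distinct queries contribute to $\mathbb ES_2^2$ only through the error terms of (2), and $\mathbb ES_2^2=O(m^4d^{3/2}+m^3d^2)$. So $S_2\le m^2d^{0.8}$ with the stated probability. Given (a), each eigenvalue counted in (c) adds at least $(0.4m)^2$ to the squared Frobenius norm. ■

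**Lemma 3 (Smallest eigenvalues).** There is $\kappa=\kappa(K)\in(0,1)$ such that, for $d^3\le m\le d^4$, whp at most one eigenvalue of $m^{-1}\sum_uH(Z_u)uu^T$ is below $\kappa$. The sum here is over all queries.

*Proof.* Put $p=\mathbb EH(z)=(2+o(1))m2^{-d}$ and $\Lambda=\mathbb E[zz^T\mid H(z)=1]$. As $\beta\to0$, $\Lambda$ converges to the second-moment matrix of a law with positive density on an open piece of a hyperplane $z_c=z_b$. That limit has rank at least $K-1$.

Separate the Hermite terms of degree at most two:

$$H(z)=p\big[1+\lambda\cdot z+\tfrac12\langle\Lambda-I,zz^T-I\rangle\big]+H^\perp(z).$$

Let $Q=X^T(\Lambda-I)X/d$. At $z=Z_u$, the average over $u$ of the bracket times $uu^T$ is

$$I+Q-\operatorname{diag}Q+\tfrac12\big(\operatorname{tr}Q-\operatorname{tr}(\Lambda-I)\big)I.$$

Whp $XX^T/d=I+o(1)$, and this average is $I+Q+o(1)$ in operator norm. Up to $o(1)$, its eigenvalues are those of $\Lambda$ together with ones.

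For $r$-correlated standard normal vectors, $\Gamma(r)=\mathbb EH^\perp(z)H^\perp(z')$ is a power series with nonnegative coefficients, starting at degree three. Comparing with the series for $H$ and conditioning as in (1) gives $|\Gamma(r)|\le\beta^2/\sqrt{1-r^2}$. Hence $|\Gamma(r)|\le10|r|^3\beta^2$ for $|r|\le1/2$. Also $|\Gamma(\pm1)|\le p$. With $r=\bar u\cdot\bar u'$ for independent uniform queries,

$$\mathbb E\Big\|\frac1{2^dp}\sum_uH^\perp(Z_u)uu^T\Big\|_F^2=\frac{d^2\,\mathbb E[r^2\Gamma(r)]}{p^2}=O\Big(\frac{d^2}m+d^{-1/2}\Big)=o(1).\quad■$$

For the upper bounds, fix a class $c$ and an absolute constant $\varepsilon\in(0,1/5]$, to be chosen in Lemma 4. Put $s=\varepsilon d$, $\mu=\varepsilon\delta$ and $\eta=1/40$. Define the gap, sign and weight of a query by

$$g_u=(Z_u)_c-\max_{b\ne c}(Z_u)_b,\qquad\varsigma_u=\operatorname{sign}g_u,\qquad\omega_u=1+|g_u|/\mu.$$

Apply Lemma 2(a) to both half-cubes at the widths $2^j\mu\le2d\mu$, $j\ge0$. Whp

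$$\#\{u:|g_u|\le\mu\}\le3s,\qquad\#\{u:|g_u|\le t\mu\}\le5ts\quad(1\le t\le d).\tag{3}$$

Call a set of queries *light* if it has total weight at most $10s$ and contains no pair $u,-u$.

**Lemma 4 (Near-orthogonality).** For a small enough absolute $\varepsilon$, whp there is an orthogonal projection $P$ such that the Gram matrix $G_S$ of $(P\bar u)_{u\in S}$ satisfies $\|G_S-I\|\le\eta$ for every light $S$.

*Proof.* Write $X_c=X'+\Delta X''$, with $X'\sim\mathcal N(0,(1-\Delta^2)I)$ and $X''\sim\mathcal N(0,I)$ independent. Let $P$ project onto the orthogonal complement of $X'$ and the other $K-1$ rows. Let $\mathcal F$ be generated by these $K$ vectors and $(I-P)X''$.

Let $\tilde X$ be $X$ with row $c$ replaced by $X_c-\Delta PX''$, and let $t_u$ be the gap computed from $\tilde X$. Then $\tilde X$ is $\mathcal F$-measurable, $\tilde XP=0$, and $g_u=t_u+\Delta X''\cdot P\bar u$. We may assume that the entries of $\tilde X$ have magnitude at most $\ln d$, and that $\tilde X\tilde X^T/d$ is within $d^{-1/3}$ of its diagonal limit.

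*A reference law.* Put $h(t)=\Delta^{-1}e^{-t^2/(8\Delta^2)}$. By the central limit theorem, the average of $h(t_u)$ over queries has a positive limit, which tends to $\sqrt{8\pi}\,\alpha$ as $\Delta\downarrow0$. Fix $\Delta=\Delta(K)$ so that the limit is below $6\alpha$. Let $\nu$ be the probability law on queries proportional to $h(t_u)$. We claim that, for large $d$,

$$\mathbb E_\nu\,e^{(w\cdot u)^2/8}\le2\quad\text{for all unit }w\text{ in the range of }P.\tag{4}$$

Take any sequence of such pairs $(\tilde X,w)$, and let $u$ be uniform. At most $d^{1/4}$ coordinates have $|w_j|>d^{-1/8}$, and they contribute $o(1)$ to $\tilde X\bar u$. On the other coordinates, $\tilde X\bar u$ and $w\cdot u$ are sums of uniformly small independent terms. Their cross-covariance is $o(1)$, because $\tilde Xw=0$. By Lindeberg's theorem, every subsequential limit of $(\tilde X\bar u,w\cdot u)$ has independent components. The bound $\mathbb Ee^{\lambda(w\cdot u)^2}\le(1-2\lambda)^{-1/2}$ at $\lambda=1/4$ gives uniform integrability. At $\lambda=1/8$ it bounds the left side of (4) by $\sqrt{4/3}+o(1)$.

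*Minimal counterexamples.* Members of light sets have $|g_u|\le10s\mu=d^{O(1)}2^{-d}$. A fraction $e^{-\Omega(d)}$ of queries have $\|(I-P)\bar u\|^2>\eta/4$. Given $X'$ and the other rows, $g_u$ has density at most $1/\Delta$. So whp none of these queries lies in a light set. Similarly, by (1), whp no light set contains distinct queries with $|\bar u\cdot\bar u'|>\eta/2$. This proves the lemma for $|S|\le2$.

Let $S$ be a minimal counterexample, of size $k\ge3$. Put $E=G_S-I$, and let $E_i$ be $E$ with row and column $i$ set to zero. The identity $\sum_iE_i=(k-2)E+\operatorname{diag}E$ gives $\|E\|\le4\eta$. Thus $\frac12I\preceq G_S\preceq2I$, while the off-diagonal part of $G_S$ has norm above $\eta/2$. Call a tuple with these two properties *skew*. Skewness is determined by $\mathcal F$.

*Skew tuples are rare.* We use a standard net and decoupling argument [11]. Fix a $1/4$-net of the unit sphere of $\mathbb R^k$, of size at most $9^k$. For a skew tuple, some $a$ in the net makes the off-diagonal quadratic form exceed $\eta/4$ in magnitude. Averaging over subsets $J\subseteq[k]$ gives one with $|v'\cdot v''|>\eta/16$, where

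$$v'=\sum_{i\in J}a_iP\bar u_i,\qquad v''=\sum_{i\notin J}a_iP\bar u_i.$$

Since $\|v''\|\le\sqrt2$, the unit vector $w=v''/\|v''\|$ satisfies $\sum_{i\in J}(w\cdot u_i)^2>\eta^2d/512$. It depends only on the queries outside $J$. So (4) and Markov's inequality give

$$\nu^{\otimes k}(\text{skew})\le36^ke^{-\eta^2d/4096}.$$

Given $\mathcal F$, the gaps of a skew tuple are normal with covariance $\Delta^2G_S$. Where all $|g_{u_i}|\le\Delta$, their density is at most $\prod_ih(t_{u_i})$. Lightness confines them to an $\ell_1$ ball of volume $(20s\mu)^k/k!$. Since $2^d\alpha\mu=s$, the expected number of light skew sets is at most

$$\sum_k\frac{(6\alpha2^d)^k}{k!}\,\frac{(20s\mu)^k}{k!}\,36^ke^{-\eta^2d/4096}\le e^{132s-\eta^2d/4096}.$$

This tends to 0 for a small absolute $\varepsilon$. ■

**Lemma 5 (Centering).** Whp some vector $e$ with $\|e\|\le16\mu\sqrt s$ satisfies $\varsigma_u(g_u+\bar u\cdot e)\ge\mu/2$ for every query.

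*Proof.* By the minimax theorem, it suffices to show that every probability vector $a$ with $\sum a_u|g_u|\le\mu/2$ satisfies

$$\Big\|\sum_ua_u\varsigma_u\bar u\Big\|\ge\frac1{32\sqrt s}.\tag{5}$$

Here $\sum a_u\omega_u\le3/2$. So the queries with $\omega_u>d^{3/4}$ contribute $o(s^{-1/2})$, and we discard them.

We may assume that no pair $u,-u$ remains. For $K=2$ the two give the same constraint, so only one is needed. For $K\ge3$, both remaining forces all $K$ scores within $d\mu$ of $(Z_u)_c$. This has probability at most $(d\mu)^2=o(2^{-d})$ for each $u$.

We now use the block argument of sparse recovery [12], [13]. Let $S_0$ contain the queries with $|g_u|\le\mu$ or $a_u>1/s$. By (3), its weight is at most $7.5s$. At least half of the mass of $a$ has $|g_u|\le\mu$, so $\lambda=\|a_{S_0}\|\ge1/(4\sqrt s)$.

Sort the other queries by decreasing $a_u$, and cut them into blocks $S_1,S_2,\dots$ of weight in $[s,2s]$, the last possibly lighter. Entries of $a$ in $S_1$ are at most $1/s$. Entries in $S_{j+1}$ are at most $s^{-1}\sum_{S_j}a_u\omega_u$. Hence

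$$\sum_{j\ge1}\|a_{S_j}\|\le\sqrt{2s}\cdot\frac{5}{2s}\le16\lambda.$$

Put $v_j=\sum_{S_j}a_u\varsigma_uP\bar u$. Each $S_0\cup S_j$ is light, so Lemma 4 gives $\|v_0\|\le2\lambda$ and

$$v_0\cdot\sum_{j\ge0}v_j\ge(1-17\eta)\lambda^2\ge\lambda^2/2.$$

Thus $\|\sum_jv_j\|\ge1/(16\sqrt s)$, which implies (5). ■

**Theorem 1 (Balanced Rounding).** There is an absolute constant $C_1$ such that, with $T=\mu/C_1$, whp some matrix $x$ with entries in $T\mathbb Z$ has the following properties. Its rows satisfy $\|x_c-X_c\|=O(\mu\sqrt d)$ and $\|x_c\|_\infty\le2\sqrt{\ln d}$. Whenever $f_X(u)=c\ne b$,

$$(x_c-x_b)\cdot\bar u\ge\tfrac18\big(\mu+(X_c-X_b)\cdot\bar u\big).\tag{6}$$

*Proof.* We use [14, Thm. 4], rescaled and with its tolerance sent to zero by compactness:

> Let $v_i\in\mathbb R^n$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le n/16$. For every $y\in[0,1]^n$ there is $y'\in[0,1]^n$ with at least $n/2$ integer coordinates and $|v_i\cdot(y'-y)|\le\lambda_i\|v_i\|$ for all $i$.

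Fix $c$ and apply this repeatedly, as in [15], to the fractional parts of $(X_c+e/4)/T$. When $n$ non-integer coordinates remain, take the restrictions of the $\bar u$ with $\omega_u\le d$ to those coordinates, and set $\lambda_u^2=16(\omega_u+\ln(16d/n))$. The hypothesis holds because (3) gives $\sum_{\omega_u\le d}e^{-\omega_u}\le d$. This round changes the inner product with $\bar u$ by at most $\lambda_u\sqrt{n/d}$.

Once $n\le\sqrt d$, round the remaining coordinates arbitrarily. Since $n$ at least halves in each round, the total change is at most $C_0\omega_u$ for an absolute $C_0\ge1$. The same bound is trivial when $\omega_u>d$, because no coordinate moves by more than 1.

Take $C_1=16C_0$, and let $x_c$ be $T$ times the rounded vector. The norm bounds follow, since whp the entries of $X$ have magnitude below $1.5\sqrt{\ln d}$. By Lemma 5,

$$\varsigma_u\,\bar u\cdot(x_c-X_c)\ge\frac\mu8-\frac{|g_u|}4-\frac{\mu+|g_u|}{16}=\frac{\mu-5|g_u|}{16}.$$

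Do this for every class. If $c$ wins on $u$ and $D=(X_c-X_b)\cdot\bar u$, then the gap of $b$ is $-D$ and the gap of $c$ lies in $(0,D]$. So the left side of (6) is at least $D+(\mu-5D)/8$. ■

The next lemma is a random subset-sum statement in the spirit of [16], proved by Fourier inversion as in [17].

**Lemma 6 (Subset sums).** Let $L=4^{K+1}$. Whp the following holds for every $t\in\mathbb R^K$ with $\|t\|\le3\sqrt{Kd}$ and every family of at most $d^3$ unit vectors $w\in\mathbb R^d$. Some $n\in\mathbb Z^d$ satisfies

$$\|n\|_\infty<L,\qquad\|Xn-t\|\le d2^{-d},\qquad|w\cdot n|\le d^{0.1}\text{ for each }w.$$

*Proof.* Let the $n_j$ be independent, each a difference of two independent uniform elements of $\{1,\dots,L\}$. Let $\zeta\sim\mathcal N(0,I_K)$. For $J$ equal to $[d]$ or either half of it, let $p_J$ be the density of $X_Jn_J+2^{-d}\zeta$ given $X$, where $X_J$ consists of the columns in $J$. Its characteristic function $\chi_J$ is nonnegative, and

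$$\mathbb E_X\,\chi_J(\xi)=e^{-4^{-d}\|\xi\|^2/2}\big(\mathbb Ee^{-\|\xi\|^2n_1^2/2}\big)^{|J|}.$$

The base of the power is at most $2/L$ outside a fixed ball, and at most $e^{-\Omega(\|\xi\|^2)}$ inside it. The integral outside the ball is $O(2^{Kd}(2/L)^{d/2})=O(2^{-d/2})$. So $\mathbb E\int\chi_J=O(d^{-K/2})$, and whp $p_J\le1$ everywhere.

For $J=[d]$, $\chi_J(\xi/\sqrt d)\to e^{-\operatorname{Var}(n_1)\|\xi\|^2/2}$ in probability for each $\xi$. The tail bounds just given upgrade this to convergence in $L^1(d\xi)$, in probability. By Fourier inversion, whp $p_{[d]}(t)\ge d^{-K}$ for all $\|t\|\le3\sqrt{Kd}$.

Now condition on $Xn+2^{-d}\zeta=t$. This multiplies the probability of any event involving one half of $n$ by at most $d^K$. By Hoeffding's inequality on each half, $|w\cdot n|>d^{0.1}$ has conditional probability $e^{-\Omega(d^{0.2})}$. The event $\|\zeta\|>d$ has conditional probability at most $d^K2^{Kd}e^{-d^2/2}$. A union bound finishes the proof. ■

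**Theorem 2 (Folding).** Whp there are integer vectors $Y_c$ with $\|Y_c\|_\infty\le CW_*^{1-1/K}$ on which cosine search equals $f_X$.

*Proof.* Take $x$ and $T$ from Theorem 1, and put $q=(\sqrt{\ln d}/(LT))^{1/K}$. For large $d$ there are distinct primes $q_1,\dots,q_K\in[q/2,q]$. Put $\ell=T\prod_cq_c$, so that $2^{-K}\sqrt{\ln d}\le\ell L\le\sqrt{\ln d}$.

By the Chinese remainder theorem, the vectors $v\in T\mathbb Z^d$ for which every

$$Y_c=\frac{x_c+v}{Tq_c}$$

is integral form a coset of $\ell\mathbb Z^d$. If also $\|v\|_\infty\le\sqrt{\ln d}$, then $L^{1/K}\le8$ gives

$$\|Y_c\|_\infty\le48\big(\sqrt{\ln d}/T\big)^{1-1/K}\le CW_*^{1-1/K}.$$

Call a query *close* if its two largest scores in $Z_u$ differ by at most $d\mu$. By (3), there are $O(d^2)$ close queries. Whp all of them have $\|Z_u\|_\infty\le d^{0.1}$. Indeed, conditioning as in (1) bounds the expected number of exceptions by $2^dd\mu\,e^{-\Omega(d^{0.2})}$.

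Draw $v_0$ from the coset with independent mean-zero coordinates in $[-\ell,\ell]$. By the Markov and Hoeffding inequalities, some outcome has $\|xv_0\|\le2\ell\sqrt{Kd}$ and $|\bar u\cdot v_0|\le\ell d^{0.1}$ for all close $u$. Define

$$t_c=\frac{d-\|x_c\|^2-2x_c\cdot v_0}{2\ell}.$$

Since $\ell\to\infty$, whp $\|t\|\le3\sqrt{Kd}$. Apply Lemma 6, taking as the vectors $w$ the close $\bar u$ and the directions of the $x_c-X_c$. Set $v=v_0+\ell n$. Then $\|v\|_\infty\le\ell L\le\sqrt{\ln d}$. With $R^2=d+\|v\|^2$,

$$\|x_c+v\|^2-R^2=2\ell(x_c\cdot n-t_c)=O(\mu d^{0.7}).$$

Because $R^2\ge d$, it follows that

$$R\cdot\mathrm d_{\cos}(u,Y_c)=\big(1+O(\mu d^{-0.3})\big)\,\bar u\cdot(x_c+v).$$

For a close query, $|\bar u\cdot(x_c+v)|\le d^{0.2}$, so the error is $o(\mu)$. For any other query, $|\bar u\cdot(x_c+v)|\le d$, so the error is $o(d\mu)$. In both cases it is negligible against the margin (6). The term $\bar u\cdot v$ is common to all classes, so the winner is $f_X(u)$. ■

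**Theorem 3 (No rule is likely).** There is an event $\mathcal G$, holding whp, such that every $f:\{\pm1\}^d\to[K]$ satisfies

$$\Pr[\mathcal G\text{ and }f_X=f]\le(C\delta)^{(K-1)d}.$$

*Proof.* For each $c\ge2$, take $B=\{1,\dots,c-1\}$ and $\delta_c=\delta(K-1)/(c-1)$. Use the widths $\beta_j=2^j\delta_c$ for $0\le j\le J=\lceil2\log_2d\rceil$. Write $H_j,F_j$ for the corresponding functions, and note that $m_j=2^jd$.

Let $\mathcal G$ be the event that, for all $c\ge2$, we have $\|X_c\|\le2\sqrt d$, Lemma 2 holds on both half-cubes at every width, and Lemma 3 holds at width $\beta_J$.

Fix $f$. The following map compares the Chow parameters [18] of $f$ with smoothed versions. Let $\operatorname{sat}$ clip to $[-1,1]$, and let $\tau_u$ be $1$ if $f(u)=c$ and $-1$ otherwise. For a real matrix $x$, define

$$\Phi_c(x)=x_c+\sum_{j=0}^J2^{-j}\sum_{u:f(u)\le c}\Big(\operatorname{sat}\frac{\gamma(x\bar u)}{\beta_j}-\tau_u\Big)\bar u.$$

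This depends only on rows $1,\dots,c$. In $x_c$, it is the gradient of a strongly convex function. So for fixed $x_1$, the map $(x_2,\dots,x_K)\mapsto(\Phi_2,\dots,\Phi_K)$ is Lipschitz, injective and block triangular.

Suppose $\mathcal G$ holds and $f_X=f$. Then the inner sum at $x=X$ is $\sum_uF_j(Z_u)\bar u$, so Lemma 2(b) gives $\|\Phi_c(X)\|\le12\sqrt d$. Almost surely, the diagonal block of the Jacobian is

$$D_c=I+\delta_c^{-1}\sum_j2^{-j}A_j,\qquad A_j=m_j^{-1}\sum_uH_j(Z_u)uu^T.$$

By Lemma 2(c), at most $k_j=7(2^{-j}d+d^{0.8})$ eigenvalues of $\delta_cD_c$ are below $2^{-j-1}$. By Lemma 3, at most one is below $\kappa2^{-J}$, and that one is at least $\delta_c\ge2^{-d}$. Therefore

$$-\log_2\det(\delta_cD_c)\le d+\sum_jk_j+k_J\log_2(1/\kappa)+d\le17d.$$

A ball of radius $12\sqrt d$ in $\mathbb R^d$ has volume at most $C^d$. By change of variables, for each $X_1$ the set of $(X_2,\dots,X_K)$ in question has volume at most $\prod_{c\ge2}(C\delta_c)^d$. The normal density is at most 1, and $\prod_{c\ge2}\delta_c\le(e\delta)^{K-1}$. ■

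**Lemma 7 (No saturation).** Whp the following holds for all $b\ne c$ and $y\in\mathbb R^d$. If $y\cdot u\ge0$ whenever $f_X(u)=c$, and $y\cdot u\le0$ whenever $f_X(u)=b$, then

$$\|y\|\le C\sqrt{d/\ln d}\,\|y\|_\infty.$$

*Proof.* Put $x=X_c-X_b$. We first show that $y\cdot w\ge0$ for every $w\in\{0,\pm1\}^d$ with at most $\ln d$ nonzero entries and $x\cdot w>1$.

The query $u^0=\operatorname{sign}(X_b+X_c)$ is independent of $x$ and of the other rows. So whp:

- $(X_b+X_c)\cdot u^0\ge d$;
- the inner products of $u^0$ with $x$ and with the other rows have magnitude at most $d^{2/3}$;
- all entries of $X$ have magnitude at most $\ln d$;
- each sign of $x_iu_i^0$ occurs on $\Omega(d)$ coordinates with $\frac12\le|x_i|\le1$.

Set $u^0$ to zero on the support of $w$. Then flip $O(d^{2/3})$ coordinates of the last kind to reach $u'$ with $|x\cdot u'|\le1$. On both queries $u'\pm w$, the winner is $b$ or $c$. The sign of $x\cdot(u'\pm w)$ shows that $c$ wins on $u'+w$ and $b$ wins on $u'-w$. Hence $y\cdot w\ge0$.

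Whp some $j$ has $|x_j|>\sqrt{\ln d}+1$. Take an integer $1\le t\le\sqrt{\ln d}$ and any set $S$ of $\lfloor\sqrt{\ln d}/t\rfloor$ coordinates with $|x_i|\le t$. Choosing $w_j=\operatorname{sign}x_j$ and $w_i=-\operatorname{sign}y_i$ on $S$ gives $\sum_S|y_i|\le\|y\|_\infty$. Thus, with at most $\ln d$ exceptions in total,

$$|y_i|\le2(1+|x_i|)\,\|y\|_\infty/\sqrt{\ln d}.$$

Summing squares and using $\|x\|^2\le3d$ finishes the proof. ■

**Corollary 1 (Lossless precision).** There is an absolute constant $C$ such that, for every fixed $K\ge2$, the following hold whp under the Normality Assumption.

(a) The least word width that is lossless for inner-product search is within $C$ of $M_*$.

(b) The least word width that is lossless for cosine search is within $C$ of $(1-1/K)M_*$. The same holds if arbitrary positive per-class divisors are allowed.

*Proof.* These are properties of the decision rule, so by Lemma 1 we may work with $f_X$. The upper bounds are Theorem 1, with $Y=x/T$, and Theorem 2.

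For the lower bounds, suppose the elements of $Y$ have magnitude at most $W\ge\sqrt{\ln d}$. Recall that a ball of radius $\rho\sqrt d$, with $\rho\ge1$, contains at most $(C\rho)^d$ integer points.

(a) The differences $Y_c-Y_1$ determine the rule. By Lemma 7, each has at most $(CW/\sqrt{\ln d})^d$ possible values. By Theorem 3, a lossless $Y$ exists with probability at most

$$o(1)+(CW/W_*)^{(K-1)d}.$$

This tends to 0 at $W=W_*/(2C)$.

(b) Let the divisors be $N_c>0$, with $N_b$ the largest. Lemma 7 applies to $Y_c-(N_c/N_b)Y_b$, whose entries have magnitude at most $2W$. Specify $b$, the vector $Y_b$, and each ratio $N_c/N_b$ to within $1/d$. Every other $Y_c$ then lies in a known ball of radius $CW\sqrt{d/\ln d}$. So there are at most $(CW)^{Kd}(\ln d)^{-(K-1)d/2}$ possible matrices $Y$.

For each $Y$, the rule is determined by the signs of at most $K^22^{d-1}$ linear forms in the $K$ variables $1/N_c$. For large $d$, these have at most $(K^22^d+1)^K\le3^{Kd}$ sign patterns. By Theorem 3, a lossless choice exists with probability at most

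$$o(1)+\big(CW/W_*^{1-1/K}\big)^{Kd}.$$

This tends to 0 at $W=W_*^{1-1/K}/(2C)$. ■
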